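# Optimal Rates of Stochastic Gradient Type Algorithms for Quasiconvex Minimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the minimization of a continuously differentiable quasiconvex or strongly quasiconvex function over a compact convex subset of $\mathbb{R}^n$, given $T$ unbiased gradient samples with second moment at most $G^2$. We determine, up to absolute constants and in every dimension, the smallest objective error that can be guaranteed with probability $2/3$. For modulus $\gamma>0$, sets of radius at most $R\le G/(8\gamma)$ and $T\ge (G/(\gamma R))^2$, this error has order $G^2/(\gamma T)$ if $n=1$, order $G^2\sqrt{\ln T}/(\gamma T)$ if $n=2$, and order $G^2/(\gamma T^{1/2+1/n})$ if $n\ge3$. Thus the $1/T$ rate of strongly convex optimization survives only on the line. If, in addition, the gradient is $L$-Lipschitz and vanishes at the minimizer, with $\kappa=L/\gamma\ge2$ and $T\ge\kappa^2$, the optimal error is $G^2/(\gamma T)$ multiplied by $1$, $\sqrt{\ln\kappa}$ and $\kappa^{(n-2)/(n+2)}$, respectively.

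**Keywords:** Stochastic gradient methods, Oracle complexity, Lower bounds, Generalized convexity, Strong quasiconvexity.

## 1 Introduction

Strongly quasiconvex functions go back to Polyak [20], and their algorithmic study has grown quickly in recent years (see the survey [9]). Lara [15] proved that the proximal point algorithm converges on this class, and Grad, Lara and Marcavillaca [8] added inertia and relaxation. Results of this kind suggest that strong quasiconvexity can replace strong convexity at little cost.

One of the motivations given in [8] is stochastic optimization beyond convexity, with the strongly convex results of [2, 12] as models. Hazan and Kale [12] showed that $T$ stochastic gradients with second moment at most $G^2$ suffice to minimize a $\gamma$-strongly convex function within $O(G^2/(\gamma T))$. This rate is optimal and does not depend on the dimension (see also [1], and [7] for smooth functions). It is natural to ask what becomes of it under strong quasiconvexity.

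The classical analysis of the stochastic gradient method [18] carries over as far as the iterates are concerned: their mean squared distance to the minimizer is $O(G^2/(\gamma^2T))$. For the objective values this only gives $O(G^2/(\gamma\sqrt T))$, or $O(LG^2/(\gamma^2T))$ if the gradient is $L$-Lipschitz and vanishes at the minimizer. Rates for subgradient and stochastic finite-difference methods on strongly quasiconvex problems were recently obtained in [14]. The normalized method of [13] rests on a different hypothesis, namely local quasiconvexity of the sampled objectives, and the stochastic lower bounds of [17] concern Polyak–Łojasiewicz classes. To our knowledge, the optimal rate for strongly quasiconvex functions has not been identified.

We determine it in every dimension (Theorem 3.1). The table lists three consequences. Each entry is, up to absolute constants, the smallest error that can be guaranteed with probability $2/3$ for continuously differentiable objectives on compact convex sets of radius at most $R$, with $T\ge2$. The first two rows assume $\gamma R\le G/8$ and $T\ge(G/(\gamma R))^2$. The second also assumes an $L$-Lipschitz gradient vanishing at the minimizer, $\kappa:=L/\gamma\ge2$ and $T\ge\kappa^2$.

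| objective | $n=1$ | $n=2$ | $n\ge3$ |
|---|---|---|---|
| strongly quasiconvex | $\dfrac{G^2}{\gamma T}$ | $\dfrac{G^2\sqrt{\ln T}}{\gamma T}$ | $\dfrac{G^2}{\gamma T^{1/2+1/n}}$ |
| smooth, strongly quasiconvex | $\dfrac{G^2}{\gamma T}$ | $\dfrac{G^2\sqrt{\ln \kappa}}{\gamma T}$ | $\dfrac{G^2}{\gamma T}\,\kappa^{\frac{n-2}{n+2}}$ |
| quasiconvex | $\dfrac{GR}{\sqrt T}$ | $GR\sqrt{\dfrac{\ln T}{T}}$ | $\dfrac{GR}{T^{1/n}}$ |

Hence, for $n\ge2$, no use of inertia, relaxation or averaging can restore the Hazan–Kale rate from stochastic gradients. The two classical bounds above have the optimal order when $n\ge\ln T$ and $n\ge\ln\kappa$, respectively. In each fixed dimension, however, both can be improved by a power of $T$ or of $\kappa$.

Our algorithm first localizes the minimizer by stochastic gradient steps. It then searches the remaining region, comparing function values by integrating noisy gradients. Several ingredients are borrowed:

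- recovering a function from noisy derivatives appears in [10], multiscale chaining in [4], and hierarchical search in [3];
- the halving rule is the median elimination of [6];
- the planar algorithm uses circle averages, familiar from the Gaussian free field [5], and repeated thresholding in the spirit of [11];
- the lower bound hides a small well, as in [19], and uses a change of measure, as in [16].

The plane is the critical case. There halving does not give the sharp rate, and we remove the excess logarithms by using the convexity of the sublevel sets.

Section 2 fixes the notation and the oracle model. Section 3 contains the main theorem and the algorithm for $n\ne2$. Section 4 treats the plane and completes the upper bound. The lower bound is proved in Section 5.

## 2 Preliminaries and Basic Definitions

We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the Euclidean inner product and norm, $B(x,\rho)$ for a closed ball, and $P_K$ for the projection on $K$. The letters $c$ and $C$ denote positive absolute constants, which may change from line to line. They never depend on $n$.

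A function $h$ is *strongly quasiconvex with modulus* $\gamma\ge0$ on a convex set $K$ if
$$h(ty+(1-t)x)\le\max\{h(x),h(y)\}-t(1-t)\frac\gamma2\|x-y\|^2,\quad\forall\,x,y\in K,\ \forall\,t\in[0,1].\tag{2.1}$$
The case $\gamma=0$ is *quasiconvexity*.

Fix integers $n,T\ge1$ and parameters $G,R>0$, $\gamma\ge0$ and $L\in\,]0,+\infty]$. We study the problem
$$\min_{x\in K}h(x)\tag{COP}$$
under the following assumptions.

- $(A1)$ $K\subseteq\mathbb{R}^n$ is compact and convex, and $x^0\in K\subseteq B(x^0,R)$. The function $h$ is continuously differentiable near $K$ and satisfies (2.1).
- $(A2)$ A query at $x\in K$ returns a fresh random vector $g$, whose law depends measurably on $x$ alone, with $\mathbb{E}g=\nabla h(x)$ and $\mathbb{E}\|g\|^2\le G^2$.
- $(A3)$ If $L<+\infty$, then $\nabla h$ is $L$-Lipschitz on $K$ and vanishes at some minimizer.

Throughout, $\overline x$ is a minimizer of $h$ on $K$, chosen as in $(A3)$ when $L<+\infty$.

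An *algorithm* knows $K$, $x^0$ and the parameters. It makes at most $T$ queries, chosen adaptively and possibly at random, and returns a point $\widehat x\in K$. Only queries are counted. The *minimax error* $\mathcal E$ is the infimum of all $\varepsilon$ such that, for every $K$ and $x^0$ as in $(A1)$, some algorithm achieves
$$\mathbb P\big(h(\widehat x)-h(\overline x)\le\varepsilon\big)\ge2/3$$
for all functions and oracles satisfying $(A1)$–$(A3)$.

A *sample of the segment* $[x,y]\subseteq K$ is the number $\langle g,y-x\rangle$, where $g$ answers a query at a uniformly distributed point of the segment.

**Lemma 2.1.** *Under $(A1)$–$(A3)$ the following assertions hold for all $x,y\in K$.*

*(a) A sample of $[x,y]$ has mean $h(y)-h(x)$ and variance at most $G^2\|y-x\|^2$. Moreover, $h$ is $G$-Lipschitz on $K$.*

*(b) $h(x)-h(\overline x)\le\min\{G\|x-\overline x\|,\,L\|x-\overline x\|^2\}$.*

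*(c) (cf. [9, Proposition 42]) $\langle\nabla h(x),x-\overline x\rangle\ge\frac\gamma2\|x-\overline x\|^2$.*

*Proof.* Jensen's inequality gives $\|\nabla h\|\le G$ on $K$. Assertions (a) and (b) follow by integrating $\nabla h$ along segments. For (c), take $y=\overline x$ in (2.1), subtract $h(x)$, divide by $t$ and let $t\downarrow0$. □

We also need two classical facts. The first follows from the inequalities of Chebyshev and Hoeffding, and the second is Kolmogorov's inequality.

**Lemma 2.2.** *(a) Let $k$ be odd. The median of $k$ independent random variables, each with mean $a$ and variance at most $\eta^2/4$, is within $\eta$ of $a$ with probability at least $1-e^{-k/8}$.*

*(b) If independent centered random variables have total variance $v$, then the probability that one of their partial sums has absolute value at least $\eta$ is at most $v/\eta^2$.*

## 3 A Localization and Search Algorithm

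Define
$$r:=\min\Big\{R,\frac{G}{\gamma\sqrt T}\Big\},\qquad M:=\min\Big\{T,\Big(\frac{Lr\sqrt T}{G}\Big)^{\frac{2n}{n+2}}\Big\},\tag{3.1}$$
where $r=R$ if $\gamma=0$, and $M=T$ if $L=+\infty$. Set
$$\varepsilon_*:=\frac{Gr}{\sqrt T}\,\Phi_n(M),\qquad\Phi_n(t):=\begin{cases}1,&n=1,\\ \sqrt{1+\ln t},&n=2,\\ t^{1/2-1/n},&n\ge3.\end{cases}\tag{3.2}$$
Our main result reads as follows.

**Theorem 3.1.** *Suppose that $\gamma R\le G/8$, $L\ge2\gamma$ and $LR\sqrt T\ge G$. Then*
$$c\,\varepsilon_*\le\mathcal E\le C\,\varepsilon_*,$$
*where $c,C>0$ are absolute constants.*

The theorem is the combination of Theorems 4.1 and 5.1 below.

**Remark 3.1.** (i) The first two hypotheses are needed, up to constants, for the class to be nonempty. Indeed, if $K$ is a ball of radius $R$, then Lemma 2.1(c) forces $\gamma R\le2G$ and $L\ge\gamma/2$. The third only excludes budgets for which every point of $K$ already has error $O(GR/\sqrt T)$.

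(ii) We have $Lr\sqrt T/G=\min\{LR\sqrt T/G,\,L/\gamma\}$, so the hypotheses give $M\ge1$. The rows of the table in the introduction correspond to $M=T$, $M=\kappa^{2n/(n+2)}$ and $M=T$, respectively.

---

**Algorithm 1** Localization and Search

**Step 0.** If $r=R$, set $X=K$ and go to Step 2.

**Step 1.** (Localization). For $k=0,\dots,\lfloor T/2\rfloor-1$, obtain $g^k$ by a query at $x^k$ and set
$$x^{k+1}=P_K(x^k-c_kg^k),\qquad c_k=\frac{2}{\gamma(k+2)}.$$
Let $X=K\cap B(x^{\lfloor T/2\rfloor},10r)$.

**Step 2.** (Search). Use at most $\lceil T/2\rceil$ further queries to select $\widehat x\in X$. The selection uses Algorithm 2 if $n\ge3$, Lemma 3.1 if $n=1$, and Algorithm 3 if $n=2$, with the parameters specified in the proof of Theorem 4.1.

---

The analysis of Step 1 is the standard one (cf. [18]).

**Proposition 3.1.** *Under $(A1)$–$(A3)$, the set $X$ has diameter at most $20r$ and contains $\overline x$ with probability at least $0.92$.*

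*Proof.* Only the case $r<R$ needs an argument. Let $e_k:=\mathbb{E}\|x^k-\overline x\|^2$. Lemma 2.1(c) gives $e_0\le4G^2/\gamma^2$ and
$$e_{k+1}\le(1-\gamma c_k)e_k+c_k^2G^2.$$
By induction, $e_k\le4G^2/(\gamma^2(k+1))$. Hence $e_{\lfloor T/2\rfloor}\le8r^2$, and Markov's inequality applies. □

To analyze Step 2, choose $p\in X$ and replace $h$ by $u\mapsto h(p+20ru)/(20rG)$. On the event $\overline x\in X$ we then have the following normalized setting.

- $(N)$ $X$ is compact and convex, $0\in X$ and $\operatorname{diam}X\le1$. The function $h$ is quasiconvex on $X$ and minimal at $\overline x\in X$, and $(A2)$ holds on $X$ with $G=1$.

A *$\rho$-net* of a set is a maximal subset whose points are at mutual distances greater than $\rho$. Every point of the set is within $\rho$ of the net. By comparing volumes, a $2^{-l}$-net of a subset of $X$ has at most $2^{(l+2)n}$ points.

Given a finite set $Y\subseteq X$ and $m\ge1$, we build a *tree of depth $m$ over $Y$* as follows. Put $Z_m:=Y$, and let $Z_l$ be a $2^{-l}$-net of $Y$ for $0\le l<m$. Then $Z_0$ consists of one point $z^0$, the *root*. For $l\ge1$, join each point of $Z_l$ to a nearest point of $Z_{l-1}$ by an *edge of level $l$*.

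Such an edge lies in $X$ and has length at most $2^{1-l}$, so its samples have variance at most $4^{1-l}$. For $y\in Y$, the difference $h(y)-h(z^0)$ is the sum of the increments of $h$ along the $m$ edges leading from $z^0$ to $y$.

---

**Algorithm 2** Halving on a Tree ($n\ge3$)

**Step 0.** Given a budget $T'$ and $m\ge1$, let $Y$ be a $2^{-m}$-net of $X$ and build a tree of depth $m$ over $Y$. Set $S_0=Y$ and $j=0$.

**Step 1.** If $S_j$ is a singleton, return its element. Otherwise set
$$M_j=2^{(m+2)n-j},\quad T_j=\frac{2^{-j/6}T'}{20},\quad N_l=\min\{M_j,2^{(l+2)n}\},\quad A_j=\sum_{l=1}^m2^{-l}\sqrt{N_l}.$$
For each edge of level $l$ on a path from the root to $S_j$, average $\lceil T_j2^{-l}/(A_j\sqrt{N_l})\rceil$ fresh samples. Sum these averages along the paths to estimate $h(y)-h(z^0)$ for every $y\in S_j$.

**Step 2.** Let $S_{j+1}$ consist of $\lceil|S_j|/2\rceil$ points of $S_j$ with the smallest estimates. Increase $j$ by one and go to Step 1.

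---

**Proposition 3.2.** *Assume $(N)$, $n\ge3$ and $M_0=2^{(m+2)n}\le T'/16$. Then Algorithm 2 makes at most $T'$ queries, and its output satisfies*
$$\mathbb{E}\big[h(\widehat x)-\min\nolimits_Yh\big]\le C\,\frac{M_0^{1/2-1/n}}{\sqrt{T'}}.$$

*Proof.* Since $M_0$ is a power of two, we have $|S_j|\le M_j$ in every round. So round $j$ involves at most $N_l$ edges of level $l$.

Let $l_j:=m-j/n$, so that $2^{(l_j+2)n}=M_j$. For $l\ge l_j$, the terms of $A_j$ equal $2^{-l}\sqrt{M_j}$. For $l<l_j$, they equal
$$2^{-l_j}\sqrt{M_j}\;2^{-(l_j-l)(n/2-1)}.$$
Since $n/2-1\ge1/2$ and $2^{-l_j}=4M_j^{-1/n}$, summing the two geometric series gives
$$A_j\le22\,M_j^{1/2-1/n}.\tag{3.3}$$
The same splitting gives $\sum_lN_l\le(j+3)M_j$. Round $j$ therefore makes at most $T_j+(j+3)M_j$ queries, and the total is at most $T'/2+8M_0\le T'$.

Condition on the earlier rounds, and let $e(y)$ be the error of the estimate at $y\in S_j$. It is centered, and its variance is at most
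$$\sum_{l=1}^m4^{1-l}\,\frac{A_j\sqrt{N_l}}{T_j2^{-l}}=\frac{4A_j^2}{T_j}=:v_j.$$
Let $u$ minimize $h$ on $S_j$. If $u\notin S_{j+1}$, then every $y\in S_{j+1}$ has an estimate no larger than that of $u$, so $h(y)-h(u)\le|e(u)|+|e(y)|$. Averaging over $S_{j+1}$ yields
$$\min_{S_{j+1}}h-\min_{S_j}h\le|e(u)|+\frac2{|S_j|}\sum_{y\in S_j}|e(y)|.$$
This inequality is trivial if $u\in S_{j+1}$. Its right-hand side has expectation at most $3\sqrt{v_j}$.

Finally, (3.3) and $1/2-1/n\ge1/6$ give
$$\sqrt{v_j}\le C\,2^{-j/12}\,\frac{M_0^{1/2-1/n}}{\sqrt{T'}}.$$
Summing over $j$ completes the proof. □

In dimensions one and two we shall use a uniform estimate instead.

**Lemma 3.1.** *Assume $(N)$, and consider a tree of depth $m$ over $Y$ with $|Z_l|\le2^{2l+5}$ for all $l$. Put*
$$a_l:=(4^{-l}\,l\,|Z_l|)^{1/3},\qquad A:=\sum_{l=1}^ma_l.$$
*For each $\eta>0$, one can estimate all the numbers $h(y)-h(z^0)$, $y\in Y$, within $\eta$, simultaneously with probability at least $0.99$, by making at most*
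$$C\Big(\frac{A^3}{\eta^2}+\sum_{l=1}^ml\,|Z_l|\Big)\tag{3.4}$$
*queries.*

*Proof.* Let $\eta_l:=\eta a_l/A$, so that $\sum_l\eta_l=\eta$. For each edge of level $l$, take the median of $100l+1$ independent averages of $\lceil16\cdot4^{-l}/\eta_l^2\rceil$ samples. By Lemma 2.2(a), all edges of all levels $l$ are estimated within the corresponding $\eta_l$, except with probability at most
$$\sum_{l\ge1}2^{2l+5}e^{-12l}<0.01.$$
The number of queries is at most $C\sum_l\big(a_l^3/\eta_l^2+l|Z_l|\big)$, which equals (3.4). □

## 4 The Planar Case

Throughout the construction, $n=2$ and $(N)$ holds. We are given $0<\varepsilon\le w\le1$ such that
$$x\in X,\ \|x-\overline x\|\le w\ \Longrightarrow\ h(x)\le h(\overline x)+\varepsilon.\tag{4.1}$$
Set $m:=\lceil\log_2(2/w)\rceil$, and note that $2^m\le4/\varepsilon$.

Lemma 3.1, applied with $\eta=\varepsilon$ to a $2^{-m}$-net of $X$, finds a point with error at most $3\varepsilon$ using $Cm^4/\varepsilon^2$ queries. Our aim is to replace $m^4$ by $m$. We may therefore assume $m\ge16$. Put
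$$J:=\lceil3\log_2m\rceil<m,\qquad\delta:=\frac{\varepsilon}{16J^2},\qquad\varepsilon_j:=\frac\varepsilon{j^2},\qquad\lambda_j:=\frac{10^4\,m\,j^6}{\varepsilon^2}.$$

A *square* is a closed dyadic square with side between $2^{-m}$ and $2^{-J}$. Squares of side $2^{-J}$ are *cells*, and those of side $2^{-m}$ are *leaves*. The *parent* of a square that is not a cell is the square of twice the side containing it.

For a cell $Q$, let $Q^+$ be the $3\times3$ block of cells centered at $Q$. Let $\Gamma$ be the intersection of $X$ with the union of the boundaries of all cells. It contains $0$, and we set
$$H:=\min\nolimits_\Gamma h.$$

For a square $Q$, let $B_Q$ be the closed disc with the same center whose radius is the side of $Q$. Its interior contains $Q$, and also $B_P$ for every square $P\subsetneq Q$. For a cell we have $B_Q\subseteq Q^+$. When $B_Q\subseteq X$, let $\mu(Q)$ be the mean of $h$ on the circle $\partial B_Q$, and define the *drop*
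$$\Delta(Q,P):=\mu(Q)-\mu(P),\qquad P\subseteq Q.$$

The next lemma lets a single set of queries serve all scales.

**Lemma 4.1.** *Let $Q$ be a square with $B_Q\subseteq X$. Query the points of a Poisson process of intensity $\lambda$ on $B_Q$. The answers determine estimates $\widehat\Delta(Q,P)$, for all squares $P\subseteq Q$, with $\widehat\Delta(Q,Q)=0$ and the following property. Along each chain of squares from $Q$ down to a leaf, the errors $\widehat\Delta-\Delta$ are the partial sums of at most $m$ independent centered random variables, each with variance at most $10/\lambda$.*

*Proof.* Let $P\subsetneq Q$ have side $s$ and center $p$, and let its parent $P'$ have center $p+v$. Then $\|v\|=s/\sqrt2$. The map
$$(t,e)\mapsto p+tv+s(1+t)e,\qquad t\in[0,1],\ \|e\|=1,$$
parametrizes the annulus between $\partial B_P$ and $\partial B_{P'}$ bijectively. Its Jacobian is
$$s(1+t)(s+\langle v,e\rangle)\ge s^2(1-1/\sqrt2).$$
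Integrate $\nabla h$ along the segments on which $e$ is constant, and average over $e$. This gives
$$\Delta(P',P)=\int_{B_{P'}\setminus B_P}\langle\nabla h(y),F_P(y)\rangle\,dy,\qquad F_P:=\frac{v+se}{2\pi s(1+t)(s+\langle v,e\rangle)}.$$
We have $\|F_P\|\le1/s$, and the annulus has area $3\pi s^2$. Hence $\int\|F_P\|^2\le10$.

Estimate $\Delta(P',P)$ by $\lambda^{-1}\sum_i\langle g_i,F_P(y_i)\rangle$, where the sum runs over the Poisson points $y_i$ in the annulus and $g_i$ are the answers. By Campbell's formula, this estimate is unbiased and has variance at most $10/\lambda$.

Define $\widehat\Delta(Q,P)$ by adding these estimates along the chain from $Q$ to $P$. The annuli of a chain are disjoint, so the summands are independent. □

---

**Algorithm 3** Planar Search

**Step 1.** (Grid). Apply Lemma 3.1, with $\eta=\delta/2$ and depth $m'=\lceil\log_2(2/\delta)\rceil$, to a $2^{-m'}$-net of $\Gamma$. Extend the estimates to a function $f$ on $\Gamma$ by using a nearest point of the net. Let $\widehat p\in\Gamma$ minimize $f$. Call a cell $Q$

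- *low* if $f\le f(\widehat p)+2\delta$ at some point of $\Gamma\cap\partial Q$;
- *flat* if $Q^+\subseteq X$ and $f\le f(\widehat p)+6\delta$ on $\partial Q^+$;
- *irregular* if it is low but not flat.

**Step 2.** (Sieve). Let $\mathcal A_1$ be the family of flat cells. For $j=1,\dots,J$, apply Lemma 4.1 afresh, with intensity $\lambda_j$, to every $Q\in\mathcal A_j$. Call a square $P\subsetneq Q$ a *hit* if $\widehat\Delta(Q,P)\ge\varepsilon_j$. Let $\mathcal A_{j+1}$ consist of the maximal squares among the parents of the hits.

**Step 3.** (Confirmation). For each $Q\in\mathcal A_{J+1}$, apply Lemma 4.1 independently $100m+1$ times with intensity $40m/\varepsilon^2$. *Flag* the cell containing $Q$ if, for some leaf $P\subseteq Q$, the median of the estimates of $\Delta(Q,P)$ is at least $3\varepsilon$.

**Step 4.** (Selection). Let $Y$ consist of $\widehat p$ and a $2^{-m}$-net of the part of $X$ covered by irregular or flagged cells. Apply Lemma 3.1 to $Y$ with $\eta=\varepsilon$ and depth $m$. Return a point with the smallest estimate.

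If the number of queries is about to exceed $C_0m/\varepsilon^2$, stop and return $0$.

---

**Proposition 4.1.** *Assume $(N)$, $n=2$ and (4.1). For a suitable absolute constant $C_0$, Algorithm 3 returns a point with $h(\widehat x)\le h(\overline x)+13\varepsilon$ with probability at least $0.95$.*

*Proof.* We first analyze the algorithm without its stopping rule.

*(i) Cost of Step 1.* The set $\Gamma$ is a union of at most $C2^J$ segments of length at most one. Hence its tree satisfies $|Z_l|\le C\min\{4^l,2^{J+l}\}$, and $A\le CJ^{4/3}$. By (3.4), Step 1 costs at most
$$C\big(J^4\delta^{-2}+2^J\delta^{-1}\ln(2/\delta)\big)\le C\big(J^8\varepsilon^{-2}+m^3J^2\varepsilon^{-1}\ln(J/\varepsilon)\big)\le Cm/\varepsilon^2.$$
The last inequality uses $J^8\le Cm$ and $m\le\log_2(4/\varepsilon)$.

With probability at least $0.99$, after adding a constant to $h$, we have $|f-h|\le\delta$ on $\Gamma$, and so $|f(\widehat p)-H|\le\delta$. From now on we condition on such an outcome.

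*(ii) Consequences of quasiconvexity.* Fix a leaf $\overline P$ containing $\overline x$, and let $\overline Q$ be the cell containing $\overline P$. We repeatedly use that $h\le h(x)$ on the segment $[x,\overline x]$.

First, *$\overline Q$ is low*. Indeed, the segment from a minimizer of $h$ on $\Gamma$ to $\overline x$ meets $\partial\overline Q$. At such a point $h\le H$, and hence $f\le f(\widehat p)+2\delta$.

Second, *there are at most $C2^J$ irregular cells*. Consider the convex set $W:=\{x\in X:h(x)\le H+4\delta\}$. Every low cell meets $W$, and every cell with $Q^+\subseteq W$ is flat. So $Q^+$ meets $\partial W$ whenever $Q$ is irregular. Since $W$ is a convex subset of the unit disc, $\partial W$ has length at most $2\pi$, and the claim follows.

Third, call a flat cell $Q$ *null* if $\overline x\notin Q^+$. At most $16$ flat cells are not null. For a null cell,
$$H\le h\le H+8\delta\quad\text{on }Q^+.\tag{4.2}$$
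The upper bound holds on $\partial Q^+$ by flatness, and it extends to $Q^+$ by quasiconvexity. The lower bound holds because the segment from any point of $Q^+$ to $\overline x$ meets $\partial Q^+\subseteq\Gamma$.

Fourth, suppose that $\overline Q$ is flat. The segment from any point of $\partial B_{\overline Q}$ to $\overline x$ meets $\partial\overline Q\subseteq\Gamma$, so $\mu(\overline Q)\ge H$. Also $B_{\overline P}\subseteq B(\overline x,w)$. By (4.1),
$$\Delta(\overline Q,\overline P)\ge H-h(\overline x)-\varepsilon.\tag{4.3}$$

*(iii) Cost of Steps 2 and 3.* Condition on $\mathcal A_j$, whose members have disjoint interiors. Fix $Q\in\mathcal A_j$ and a leaf in $Q$. By Lemmas 4.1 and 2.2(b), the probability that some error along the chain to this leaf has absolute value at least $\varepsilon_j/2$ is at most
$$q_j:=\frac{40m}{\lambda_j\varepsilon_j^2}=\frac{1}{250j^2}.\tag{4.4}$$

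Suppose that $Q$ lies in a null cell. By (4.2), all drops inside $Q$ are at most $8\delta\le\varepsilon_j/2$. A hit then requires an error of at least $\varepsilon_j/2$. Summing (4.4) over the leaves shows that the hits cover an expected fraction at most $q_j$ of $Q$. Their parents cover an expected fraction at most $4q_j\le1/2$. The other flat cells have total area at most $16\cdot4^{-J}$. Therefore
$$\mathbb{E}\sum_{Q\in\mathcal A_j}\operatorname{area}(Q)\le4\cdot2^{1-j}+16\cdot4^{-J},\qquad1\le j\le J+1.$$
The expected number of queries in Steps 2 and 3 is thus at most
$$C\sum_{j=1}^J\lambda_j(2^{-j}+4^{-J})+C\,\frac{m^2}{\varepsilon^2}\,2^{-J}\le Cm/\varepsilon^2.$$

*(iv) A deep minimum survives the sieve.* Suppose that $\overline Q$ is flat and $H>h(\overline x)+10\varepsilon$. We claim that, except with probability $\sum_jq_j<0.01$, for each $j\le J+1$ there is $Q_j\in\mathcal A_j$ containing $\overline P$ such that
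$$\Delta(Q_j,\overline P)\ge9\varepsilon-2\sum_{i<j}\varepsilon_i>5\varepsilon.\tag{4.5}$$
For $j=1$, take $Q_1=\overline Q$ and use (4.3).

Given $Q_j$, relation (4.4) shows that, except with probability $q_j$, all errors along the chain from $Q_j$ to $\overline P$ are smaller than $\varepsilon_j/2$ in absolute value. In that case $\overline P$ is a hit, by (4.5). Let $P$ be the largest hit in this chain, and let $Q_{j+1}$ be the member of $\mathcal A_{j+1}$ containing the parent of $P$.

Then $P\subsetneq Q_{j+1}\subseteq Q_j$, so $Q_{j+1}$ belongs to the chain and is not a hit. Hence $\widehat\Delta(Q_j,Q_{j+1})<\varepsilon_j$, and so $\Delta(Q_j,Q_{j+1})<2\varepsilon_j$. Since drops add along a chain, (4.5) holds for $j+1$.

*(v) Confirmation and selection.* Each estimate in Step 3 has variance at most $\varepsilon^2/4$, and at most $4^{m+1}$ leaves are involved. By Lemma 2.2(a), all medians are within $\varepsilon$ of the true drops with probability at least $0.99$. On this event no null cell is flagged, by (4.2). Moreover, $\overline Q$ is flagged whenever (4.5) holds for $j=J+1$.

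Step 4 therefore involves at most $C2^J$ cells. Its tree satisfies $|Z_l|\le C4^l$ for $l\le J$ and $|Z_l|\le C2^{-J}4^l$ for $l>J$. Hence
$$A^3\le C(J^4+2^{-J}m^4)\le Cm,\qquad\sum_ll|Z_l|\le Cm4^m\le Cm/\varepsilon^2.$$
So Step 4 also costs at most $Cm/\varepsilon^2$ queries.

If $H\le h(\overline x)+10\varepsilon$, then $h(\widehat p)\le H+2\delta\le h(\overline x)+11\varepsilon$. Otherwise the low cell $\overline Q$ is irregular or flagged, and $Y$ contains a point within $w$ of $\overline x$. In both cases $\min_Yh\le h(\overline x)+11\varepsilon$. With probability at least $0.99$, the selection loses at most another $2\varepsilon$.

Finally, if $C_0$ is large enough, Markov's inequality shows that the stopping rule adds at most $0.01$ to the probability of failure. The five exceptional events have total probability at most $0.05$. □

We can now prove the upper bound in all dimensions.

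**Theorem 4.1.** *Assume $(A1)$–$(A3)$ and $Lr\sqrt T\ge G$. Then Algorithm 1 makes at most $T$ queries, and $h(\widehat x)-h(\overline x)\le C\varepsilon_*$ with probability at least $0.87$.*

*Proof.* Let $w_*:=rM^{-1/n}$. By (3.1), one of the numbers $Gw_*$ and $Lw_*^2$ equals $GrM^{1/2-1/n}/\sqrt T$. Lemma 2.1(b) then gives, for $x\in K$ and $t\ge1$,
$$\|x-\overline x\|\le tw_*\ \Longrightarrow\ h(x)-h(\overline x)\le t^2\,\frac{Gr}{\sqrt T}\,M^{1/2-1/n}.\tag{4.6}$$
By Proposition 3.1, it suffices to show that Step 2 succeeds with probability at least $0.95$ when $\overline x\in X$. Recall that, in the normalized setting, the unit of length is $20r$ and the unit of function values is $20rG$.

*Case $n\ge3$.* Let $m$ be the largest integer with $2^{(m+2)n}\le M/32$. By maximality, $20r\,2^{-m}\le520w_*$. If $m\le0$, then (4.6) shows that any point of $X$ may be returned.

Otherwise, run Algorithm 2 with $T'=\lceil T/2\rceil$. By (4.6), its net contains a point with error at most $C\varepsilon_*$. Proposition 3.2 and Markov's inequality show that the additional loss is at most $C\varepsilon_*$ with probability at least $0.95$.

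*Case $n=2$.* In normalized units, take
$$\varepsilon=C_1\sqrt{(1+\ln M)/T},\qquad w=\max\{\varepsilon,\,M^{-1/2}/20\},$$
where $C_1\ge1$ is an absolute constant. If $\varepsilon\ge1$, any point of $X$ may be returned. Otherwise (4.1) holds, by Lipschitz continuity if $w=\varepsilon$ and by (4.6) if not.

Since $m\le C(1+\ln M)$, the cost $Cm/\varepsilon^2$ is at most $T/2$ when $C_1$ is large enough. Apply Proposition 4.1, or Lemma 3.1 directly if $m<16$.

*Case $n=1$.* Take $\varepsilon=C_1/\sqrt T$, where we may again assume $\varepsilon<1$, and let $m=\lceil\log_2(1/\varepsilon)\rceil$. Apply Lemma 3.1 with $\eta=\varepsilon$ to a $2^{-m}$-net of $X$. Since $|Z_l|\le2^{l+2}$, we have $A\le C$. The cost is at most $C/\varepsilon^2\le T/2$ for large $C_1$. A point with the smallest estimate has normalized error at most $3\varepsilon$. □

**Remark 4.1.** (i) For $n\ne2$, the search does not use quasiconvexity. The only role of (2.1) in these dimensions is to reduce the radius from $R$ to $r$.

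(ii) When $L=+\infty$, differentiability is used only through the chain rule along segments and Lemma 2.1(c). Both hold for every measurable selection of the Clarke subdifferential of a locally Lipschitz, Clarke regular function satisfying (2.1). Theorem 4.1 therefore covers such functions too, provided the mean of the oracle is such a selection.

## 5 Lower Bounds

The test problem in [8, Example 5.1] is a radial function that is quadratic far from its minimizer and has a narrow well around it. Functions of this shape turn out to be the worst case.

**Example 5.1.** Let $\varphi:[0,+\infty[\,\to[0,+\infty[$ be Lipschitz with constant $\ell$, and suppose that $\varphi(0)=0$. For $\theta\in\mathbb{R}^n$, set
$$h_\theta(x):=\frac\gamma2\|x-\theta\|^2+\int_0^{\|x-\theta\|}\varphi(\rho)\,d\rho.$$
This function is continuously differentiable and minimal at $\theta$, where its gradient vanishes. At distance $\rho$ from $\theta$, its radial and tangential second derivatives are $\gamma+\varphi'(\rho)$ (for almost every $\rho$) and $\gamma+\varphi(\rho)/\rho$. Hence $\nabla h_\theta$ is Lipschitz with constant $\gamma+\ell$.

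Moreover, $h_\theta$ satisfies (2.1) on $\mathbb{R}^n$. Indeed, let $\|y-\theta\|\le\|x-\theta\|$. On the segment $[x,y]$ the integral term is at most its value at $x$. The quadratic term is at most its value at $x$ minus $t(1-t)\frac\gamma2\|x-y\|^2$.

**Theorem 5.1.** *Assume the hypotheses of Theorem 3.1, and let $K=B(0,R)$ and $x^0=0$. There is a profile $\varphi$ such that, for every $\theta\in K$, the function $h_\theta$ and the oracle*
$$g=\nabla h_\theta(x)+\xi,\qquad\xi\sim\mathcal N\Big(0,\frac{G^2}{2n}I\Big),\tag{5.1}$$
*satisfy $(A1)$–$(A3)$. For every algorithm there is $\theta\in K$ such that*
$$\mathbb P\Big(h_\theta(\widehat x)-h_\theta(\theta)\ge\frac{\varepsilon_*}{160000}\Big)\ge\frac34.$$
*This remains true if the queries and the output may lie anywhere in $\mathbb{R}^n$.*

*Proof.* If $n=1$, replace $M$ by $1$ throughout this proof, which does not change $\varepsilon_*$. Put
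$$w:=\frac{rM^{-1/n}}{200},\qquad b:=\frac G{400}\sqrt{\frac MT},$$
and define
$$\varphi(\rho):=\begin{cases}b\,\max\{0,\,1-|\rho/w-1|\},&n\ne2,\\[1mm] \dfrac{b}{\sqrt{1+\ln M}}\,\min\{\rho/w,\,w/\rho\},&n=2.\end{cases}$$

*(i) Admissibility.* By (3.1), we have $\varphi\le b\le G/400$, and the Lipschitz constant of $\varphi$ is at most
$$\frac bw=\frac{GM^{1/2+1/n}}{2r\sqrt T}\le\frac L2.$$
Since $\gamma\le L/2$, Example 5.1 gives $(A1)$ and $(A3)$. For $x,\theta\in K$ we have $\|\nabla h_\theta(x)\|\le2\gamma R+b\le G/2$, and $(A2)$ follows.

*(ii) Depth of the well.* Note that $r/100=2wM^{1/n}$. Therefore
$$\int_0^{r/100}\varphi=bw\quad(n\ne2),\qquad\int_0^{r/100}\varphi=\frac{bw\,\big(\frac12+\ln(2\sqrt M)\big)}{\sqrt{1+\ln M}}\quad(n=2).$$
In both cases the integral is at least $\varepsilon_*/160000$. It remains to show that $\|\widehat x-\theta\|>r/100$ with probability at least $3/4$ for some $\theta\in K$.

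*(iii) The problem without the well.* Draw $\theta\sim\mathcal N(0,\frac{r^2}{30n}I)$. Markov's inequality gives $\mathbb P(\theta\notin K)\le1/30$.

We may assume that the algorithm makes exactly $T$ queries, at points $u^1,\dots,u^T$. Let $\mathbb P_1$ be the joint law of $\theta$, the internal randomness and the answers under (5.1). Let $\mathbb P_0$ be the corresponding law when the answer at $u^k$ is $\gamma(u^k-\theta)+\xi^k$.

Under $\mathbb P_0$, the $k$-th answer carries the same information as $-\gamma\theta+\xi^k$, wherever the query is placed. Given the internal randomness and the first $k\le T$ answers, $\theta$ is therefore Gaussian, with covariance $\tau_k^{-1}I$, where
$$\tau_k=\frac{30n}{r^2}+\frac{2nk\gamma^2}{G^2}\le\frac{32n}{r^2}.$$
Its conditional density is at most $(32n/(2\pi r^2))^{n/2}$. A ball of radius $\rho$ has volume at most $(2\pi e/n)^{n/2}\rho^n$, and $32e<100$. Hence, whenever $u$ is a query point or the output,
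$$\mathbb P_0(\|u-\theta\|\le\rho)\le(10\rho/r)^n,\qquad\forall\,\rho>0.\tag{5.2}$$

*(iv) The well is rarely noticed.* The means of the two oracles at $u^k$ differ by a vector of norm $\varphi(\|u^k-\theta\|)$. The chain rule for the Kullback–Leibler divergence gives
$$\mathrm{KL}(\mathbb P_0\,\|\,\mathbb P_1)=\frac n{G^2}\sum_{k=1}^T\mathbb{E}_0\,\varphi(\|u^k-\theta\|)^2.\tag{5.3}$$

If $n\ne2$, then $\varphi$ vanishes beyond $2w$. By (5.2), each expectation in (5.3) is at most $b^2(20w/r)^n=b^210^{-n}/M$.

If $n=2$, put $q:=(10w/r)^2=1/(400M)$. Then (5.2) yields
$$\mathbb{E}_0\min\Big\{1,\frac{w^2}{\|u^k-\theta\|^2}\Big\}\le\int_0^1\min\{1,q/t\}\,dt=q\Big(1+\ln\frac1q\Big)\le\frac{7(1+\ln M)}{400M}.$$
So each expectation in (5.3) is at most $7b^2/(400M)$.

Since $Tb^2=G^2M/160000$, the divergence is below $1/50$ in both cases. By Pinsker's inequality, $\mathbb P_0$ and $\mathbb P_1$ differ by at most $1/10$ in total variation. Applying (5.2) to the output, we conclude that
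$$\mathbb P_1\big(\theta\in K,\ \|\widehat x-\theta\|>r/100\big)\ge1-\frac1{30}-\frac1{10}-\frac1{10}>\frac34.$$
Some $\theta\in K$ therefore has the required property. The argument places no restriction on the location of the queries or of the output. □

This completes the proof of Theorem 3.1.

**Remark 5.1.** The divergence (5.3) is controlled by the Dirichlet energy of the well. The three cases in (3.2) thus reflect the capacity of a ball of small radius $\rho$ inside the unit ball, which has order $1$, $1/\ln(1/\rho)$ and $\rho^{n-2}$, respectively. This is what suggested the logarithmic well in the plane.

We finish with the unconstrained smooth setting of [2], where only the variance of the noise is bounded.

**Corollary 5.1.** *Let $\gamma,\sigma>0$, $L<+\infty$, $\kappa=L/\gamma\ge2$, $R\ge\sigma/L$ and $T\ge20\kappa^2\ln(eLR/\sigma)$. Consider the functions on $\mathbb{R}^n$ that are strongly quasiconvex with modulus $\gamma$, have an $L$-Lipschitz gradient, and have their minimizer in $B(x^0,R)$. Suppose that the oracle is unbiased and $\mathbb{E}\|g-\nabla h(x)\|^2\le\sigma^2$. Then the smallest error that $T$ queries can guarantee with probability $2/3$ is, up to absolute constants,*
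$$\frac{\sigma^2}{\gamma T}\,\Phi_n\big(\kappa^{2n/(n+2)}\big).$$

*Proof.* For the lower bound, apply Theorem 5.1 with $G=\sigma$ and radius $\sigma/(\gamma\sqrt T)\le R$. Its hypotheses hold because $T\ge20\kappa^2\ge80$, and in this case $M=\kappa^{2n/(n+2)}$.

For the upper bound, first perform $k=\lfloor T/2\rfloor$ stochastic gradient steps with step size $\gamma/(2L^2)$. Let $e_i:=\mathbb{E}\|x^i-\overline x\|^2$. The inequality in Lemma 2.1(c), together with $\|\nabla h(x)\|\le L\|x-\overline x\|$, gives
$$e_{i+1}\le\Big(1-\frac1{4\kappa^2}\Big)e_i+\frac{\gamma^2\sigma^2}{4L^4}.$$
Hence
$$e_k\le e^{-k/(4\kappa^2)}R^2+\sigma^2/L^2\le2\sigma^2/L^2.$$

With probability at least $0.98$, the ball $K=B(x^k,10\sigma/L)$ contains $\overline x$. In that case $\|\nabla h\|\le20\sigma$ on $K$, so $(A1)$–$(A3)$ hold with $G=21\sigma$. Apply Theorem 4.1 to the remaining $T'=\lceil T/2\rceil\ge10\kappa^2$ queries. Here $r=G/(\gamma\sqrt{T'})$ and $M=\kappa^{2n/(n+2)}$, which gives the assertion. □

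## 6 Conclusions

Under $(A1)$–$(A3)$ and the parameter conditions of Theorem 3.1, the minimax error of stochastic quasiconvex and strongly quasiconvex minimization is now known, up to absolute constants, in every dimension. Strong quasiconvexity locates the minimizer as quickly as strong convexity does. It does not exclude a narrow well inside the remaining region, and the cost of finding that well determines the rate for the objective values.

Our upper bounds hold with a fixed probability and count only oracle calls. The lower bound applies to every method based on stochastic gradients, but not to methods that solve sampled nonconvex proximal subproblems globally. Finding the optimal rate for that stronger oracle would show whether stochastic versions of the proximal algorithms in [8, 15] have a real advantage. The optimal cumulative regret for these classes is another question that we leave open.
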